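\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Eliminating Bad Valleys in Deep Quadratic Networks\\ with $O(\sqrt N)$ Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For networks able to fit any $N$ samples, existing guarantees that the loss landscape has no bad valleys require at least $N$ neurons. We prove that for deep networks with quadratic activations the correct order is $\sqrt N$. A fully connected network with $O(\log N)$ layers, $O(\sqrt N)$ neurons in total and $O(N+d)$ weights has connected strict sublevel sets for every set of $N$ samples in $\R^d$ and every convex loss. All layers are trainable and there is no penalty. At any depth $L\ge2$, the same holds at width $\widetilde O(\sqrt N+N/2^L)$ for arbitrary inputs and $\widetilde O(\sqrt N)$ for generic inputs. Conversely, the mean squared error can have bad valleys with fewer than a constant times $\sqrt N+(N/2^L)^{2/3}$ neurons, and a single quadratic layer with three outputs can have them at width $N/3-1$. Finally, for a fixed output layer, an arbitrarily weak penalty makes every second-order critical point a global minimum.
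\end{abstract}

\section{Introduction}

How large must a neural network be before its training loss stops having bad valleys? A fully connected network with $O(\sqrt N)$ neurons has enough weights to fit $N$ samples. The general landscape theorems, however, need $N$ neurons, usually in a single layer. The reason is that they obtain convexity from a linear layer, and a linear layer needs $N$ features to fit $N$ labels.

Quadratic activations are a natural place to look for something better. A single quadratic layer is well understood, but it can only fit quadratic functions. Kazemipour, Larsen and Druckmann \cite{KLD} therefore studied deep quadratic networks. Their guarantee uses a large orthogonality penalty and, for input dimension $d$ and depth $L$, gives layer $\ell$ as many as $d^{2^{L-\ell}}$ outputs. They observed that far smaller networks reach the global optimum, and suggested that the true threshold is related to the size needed merely to represent the optimum.

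We determine the order of this threshold. Our contributions are the following.
\begin{enumerate}
\item \textbf{Optimal Overparameterization:} With logarithmic depth, $O(\sqrt N)$ neurons make every strict sublevel set of the unmodified loss connected, for all data and all convex losses. With $M$ outputs, $O(M\sqrt N)$ neurons suffice.

\item \textbf{Arbitrary Depth:} At depth $L\ge 2$, width $\widetilde O(\sqrt N+N/2^L)$ suffices, even when the labels cannot be interpolated. For generic inputs, width $\widetilde O(\sqrt N)$ suffices. There is a corresponding bound for the population risk.

\item \textbf{Lower Bounds:} If the network's outputs form a set of lower dimension than those of polynomial regression, then the mean squared error has a bad valley for some labels and input norms. It follows that neither the order $\sqrt N$ nor the logarithmic depth needed to achieve it on all data can be improved. With three outputs, a single layer needs order $N$ neurons to remove bad valleys, although order $\sqrt N$ neurons represent its optimum.

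\item \textbf{Regularization and Other Activations:} With a fixed output layer and an arbitrarily weak penalty, every critical point is a global minimum or has a direction of negative curvature. The absence of bad valleys with $O(\sqrt N)$ neurons also holds when all hidden layers but the last use tanh, sigmoid, GELU or any other non-affine analytic activation.
\end{enumerate}

\textbf{Comparison to Previous Work.} Absence of bad valleys or basins was proved with $N$ neurons in \cite{VBB,NMH,Ng19,LDS}, and connectedness of sublevel sets with $N+1$ neurons in \cite{Ng21}. For shallow ReLU networks, width close to $N$ is necessary in the worst case \cite{SSG}. In \cite{NBM}, particular solutions are connected at widths of order $\sqrt N$, under conditions on their features. We are not aware of an earlier result that controls the whole landscape on arbitrary data with $o(N)$ neurons, for an architecture able to fit those data.

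The closest work is that of Ge, Wang and Zhao \cite{GWZ}. They train one quadratic layer on top of $O_r(\sqrt N)$ frozen random polynomial features, for randomly perturbed inputs with $N\le d^r$ and $r$ constant. We use their observation that $\sqrt N$ features have about $N$ pairwise products. We also use the perturbation argument of \cite{NMH,LDS}. Kileel, Trager and Bruna \cite{KTB} studied when a deep polynomial network fills the space of polynomials, and showed that otherwise \emph{some} convex loss has bad local minima; see also \cite{ABKPT}. Our converse holds for the mean squared error. Our constructions build on the method of Paterson and Stockmeyer \cite{PS} for evaluating polynomials with few multiplications, and on the splitting of monomials used by Lovett \cite{Lov} for several variables.

Section~\ref{sec:prelim} fixes the model and gives the single-layer counterexample. Section~\ref{sec:theory} states the theorems and outlines their proofs. Complete proofs are in the appendices.

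\section{Preliminaries}\label{sec:prelim}

\subsection{Deep Quadratic Networks}

A quadratic network of depth $L$ and widths $k_1,\dots,k_L$ maps $x\in\R^d$ to $f(x)\in\R^M$ by
\begin{equation}\label{eq:net}
z^0=x,\qquad z^\ell=(W_\ell z^{\ell-1})^{\odot2}\in\R^{k_\ell},\qquad f(x)=\Lambda z^L .
\end{equation}
Here $\odot2$ is the entrywise square and $k_0=d$. The intermediate linear layers of \cite{KLD} are absorbed into the matrices $W_\ell$. We call $\theta=(W_1,\dots,W_{L-1})$ the \emph{trunk} and $(W_L,\Lambda)$ the \emph{head}. Each output is a form (a homogeneous polynomial) of degree $p=2^L$.

Let $X\subset\R^d$ be the set of inputs, not all zero, and let $N=|X|$. Write $R_j(X)$ for the space of restrictions to $X$ of forms of degree $j$, and put
\[
D=\dim R_p(X)\le\min\Big\{N,\binom{d+p-1}{p}\Big\}.
\]
The loss is $\cL=\Phi(f|_X)$, where $\Phi:R_p(X)^M\to\R$ is convex. The main example is the mean squared error $\frac1N\sum_{x\in X}\|f(x)-y_x\|^2$. Cross-entropy is also covered, and so is a population risk, for which $X$ may be infinite. The value $\Phi^*=\inf\Phi$ is the optimum of polynomial regression of degree $p$.

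Following \cite{NMH}, a \emph{bad valley} is a connected component of a strict sublevel set $\{\cL<c\}$ on which the infimum of $\cL$ exceeds its global infimum.

\begin{definition}\label{def:benign}
The landscape is \emph{benign} if, for every convex $\Phi$:
\begin{enumerate}
\item[(i)] the network realizes every element of $R_p(X)^M$, so that $\inf\cL=\Phi^*$;
\item[(ii)] every set $\{\cL<c\}$ with $c>\Phi^*$ is path connected;
\item[(iii)] if $\Phi^*$ is attained, then from every point outside a proper algebraic subset of weight space, a path of non-increasing loss leads to a global minimum.
\end{enumerate}
\end{definition}

Property (ii) excludes bad valleys, including those that extend to infinity. It says that for every $\varepsilon>0$, \emph{any} two points are joined by a path on which the loss exceeds the larger endpoint value by less than $\varepsilon$. Flat spurious local minima cannot be excluded without changing the objective, since they occur at every width \cite{KLD}.

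\subsection{Previous Results on a Single Layer}

Let $L=M=1$. With fixed output weights of balanced signs, width $2d$ removes spurious local minima \cite{SJL}. With trainable output weights, width $2d+1$ gives a non-increasing path to a global minimum from every point \cite{VBB}. In terms of the sample size, width about $\sqrt{2N}$ suffices for positive output weights and a randomly perturbed loss \cite{DL}. This last bound is the one familiar from low-rank semidefinite programming \cite{Bar,Pat,BM}.

\subsection{Local Minima of a Single Layer with Three Outputs}

A layer inside a deep network has many outputs, so one might hope to apply the $\sqrt N$ bound layer by layer. Our first result shows that this bound fails already for three outputs.

\begin{example}\label{ex:three}
Let $L=1$, $M=3$ and $d=k_1=k\ge244$. There are $N=3k+3$ samples for which the mean squared error has a spurious local minimum that is strict up to rescaling of the neurons. This minimum lies in a bad valley, although $9\sqrt N$ neurons suffice to attain $\Phi^*$.
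\end{example}

\begin{proof}
Write $f(x)=\sum_a(u_a^Tx)^2c_a$ with $c_a\in\R^3$, and let $\tau=(1,2,\dots,k)^T$. The inputs are $\one$, $\tau$, $\one+\tau$, and $e_a$, $e_a+\one$, $e_a+\tau$ for $a\le k$. Let $f^\circ$ be the network with $u_a=e_a$ and $c_a=c_a^\circ=(1,a,a^2)$.

For $g\in\R^3$, let $S(g)$ be the symmetric $k\times k$ matrix with zero diagonal and off-diagonal entries
\[
S(g)_{bb'}=g_3-(b+b')g_2+bb'g_1 .
\]
It is a linear combination of the matrices $xx^T$, $x\in X$, with coefficients linear in $g$. Hence there is $r\in(\R^3)^X$ with $\langle r,f|_X\rangle=\sum_au_a^TS(c_a)u_a$ for every network. Take the labels $y=f^\circ|_X+\varepsilon r$.

Fix the scale of each neuron by writing $u_a=e_a+v_a$ with $v_{aa}=0$, and $c_a=c_a^\circ+g_a$. The off-diagonal entries of $S(c_a^\circ)$ are $(a-b)(a-b')$, so $S(c_a^\circ)e_a=0$. Up to terms of third order in $(v,g)$,
\[
N\cL=\varepsilon^2\|r\|^2+\|J(v,g)\|^2-2\varepsilon H(v,g),
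\]
where $J$ is the Jacobian of $f|_X$ and
\[
H(v,g)=\sum_a\Big[2e_a^TS(g_a)v_a+\Big(\sum_b(a-b)v_{ab}\Big)^2-\sum_b(a-b)^2v_{ab}^2\Big].
\]
Let $\dot Q_m$ be the first variation of $\sum_ac_{am}u_au_a^T$. Its diagonal entries are $g_{am}$, and its other entries are $c^\circ_{am}v_{ab}+c^\circ_{bm}v_{ba}$. On $\ker J$, polarization gives $g=0$ and $\dot Q_m\one=\dot Q_m\tau=0$. Therefore
\[
0=e_a^T(\dot Q_2\one-\dot Q_1\tau)=\sum_b(a-b)v_{ab},
\]
and $H$ is negative definite on $\ker J$. By compactness of the unit sphere, $\|J(\cdot)\|^2-2\varepsilon H$ is positive definite for small $\varepsilon>0$. This gives the strict local minimum.

The vector $r$ is not orthogonal to $R_2(X)^3$, so this minimum has value above $\Phi^*$. By Lemma~\ref{lem:reduce}(b), applied to each output, $\Phi^*$ is attained with $9\sqrt N\le k$ neurons. Finally, take all rescalings $(s_au_a,c_a/s_a^2)$, $s_a>0$, of a small closed ball in the variables $(v,g)$. This set is closed, because $s_a\to0$ sends an output weight to infinity. On its boundary the loss exceeds the local minimum by a fixed amount, so it contains a bad valley.
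\end{proof}

\section{Theoretical Guarantees: Benign Landscapes at Optimal Size}\label{sec:theory}

Our positive results assume that the last hidden layer satisfies
\begin{equation}\label{eq:H}\tag{H}
k_L\ge3Mk_{L-1},\qquad\text{or}\qquad M=1\ \text{ and }\ k_L\ge6\sqrt D .
\end{equation}

\subsection{Main Theorem: Single Layer}

\begin{theorem}[Single Layer, Multivariate Output]\label{thm:single}
Let $L=1$ and assume \eqref{eq:H}. Any two points of weight space are joined by a path along which $f|_X$ moves monotonically along a line segment. In particular, every sublevel set is path connected, and if $\Phi^*$ is attained, a path of non-increasing loss leads from every point to a global minimum.
\end{theorem}

For $M\le d$, the width $3Md$ is within a constant factor of what is needed to represent $M$ general quadratic forms, by counting parameters.

\subsection{Main Theorems: Deep Networks}

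\begin{theorem}[Deep Quadratic Networks]\label{thm:deep}
There is an absolute constant $C$ with the following property. Let $L\ge2$ and assume \eqref{eq:H}. The landscape is benign in each of these cases.
\begin{enumerate}
\item $X$ is arbitrary, $L\ge\log_2D+3$, and $k_\ell\ge2^{\ell-L+4}\sqrt D+18$ for all $1\le\ell<L$.
\item $X$ is generic or $X=\R^d$, and $k_\ell\ge C\sqrt D\log^3(2D)$ for all $1\le\ell<L$.
\item $X$ is arbitrary, and $k_\ell\ge C\big(\sqrt D+D/2^L\big)\log^4(2D)$ for all $1\le\ell<L$.
\end{enumerate}
\end{theorem}

Generic means outside a proper algebraic subset of $(\R^d)^N$ that depends only on $N$, $d$ and $L$. Each hypothesis may be checked with $N$ in place of $D$. For $M=1$ and $L=\lceil\log_2N\rceil+3$, Case 1 gives one architecture, with at most $22\sqrt N+19L$ neurons and $O(N+d)$ weights, that is benign on all data sets of size $N$. It fits arbitrary labels on nonzero, pairwise non-proportional inputs. Any distinct inputs have this property once a constant coordinate is appended.

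\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $M=1$ and let $X$ be finite. Suppose that the set of network outputs $f|_X$ has dimension less than $D$. Then, after multiplying each input by a suitable positive number, there are labels for which the mean squared error has a bad valley. With $T=k_1+\dots+k_L$, the hypothesis holds:
\begin{enumerate}
\item for every $X$ such that $T^2+dT<D$;
\item for some $d$ and some $X\subset\R^d$ with at most $N$ points, if $L\ge2$ and $T<c_0(N/2^L)^{2/3}$. Here $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

If $d\le\sqrt D$, Statement 1 applies whenever $T\le\sqrt D/2$, whatever the depth and the directions of the inputs. Thus the number of neurons in Case 1 of Theorem~\ref{thm:deep} is optimal up to a constant factor. In Case 2 it is optimal up to logarithms for $L=O(\log D)$. By Statement 2, a deep network with $O(\sqrt N)$ neurons can avoid bad valleys on all data only if $L\ge\frac14\log_2N-O(1)$.

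\subsection{Modified Landscape}

Flat spurious minima can be removed with the same trunk widths. Put $n=k_{L-1}$, $z=z^{L-1}$, and use the head
\begin{equation}\label{eq:paired}
f_m=\tfrac14\|(U_m+V_m)z\|^2-\tfrac14\|(U_m-V_m)z\|^2,\qquad U_m,V_m\in\R^{n\times n},\quad m\le M.
\end{equation}
This is a quadratic layer of $2Mn$ neurons with fixed output weights. Let $\vartheta=(\theta,V)$.

\begin{theorem}[No Spurious Second-Order Critical Points]\label{thm:reg}
Let $X$ be finite, let $\cL$ be the mean squared error with the head \eqref{eq:paired}, and let the trunk be as in any case of Theorem~\ref{thm:deep}. For every $\gamma>0$ and almost every $\vartheta^0$, each critical point of
\[
\mathcal F(\vartheta,U)=\cL(\vartheta,U)+\gamma\|\vartheta-\vartheta^0\|^2
\]
either has a direction of negative curvature, or is a global minimum with $\vartheta=\vartheta^0$ and $\cL=\Phi^*$.
\end{theorem}

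\subsection{Outline of the Proofs}

Call a trunk \emph{spanning} if the pairwise products of its outputs span $R_p(X)$.

\begin{itemize}
\item \textbf{Step 0:} (Appendix~\ref{app:head}) A linear relation among the neurons of the head lets us cancel one output weight without changing the function. Repeating this frees enough neurons to move the output along any segment. Over a spanning trunk, the head therefore behaves like a convex problem.

\item \textbf{Step 1:} (Lemma~\ref{lem:span}) If a spanning trunk fits into half of the available width, then the non-spanning trunks have codimension at least two. They cannot separate a strict sublevel set. It remains to construct one narrow spanning trunk.

\item \textbf{Step 2:} (Appendices~\ref{app:case1} and \ref{app:case2}) For large depth, small and large powers of one coordinate suffice. For generic inputs, we find two sets of monomials with distinct products and combine a few linear images of them.

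\item \textbf{Step 3:} (Appendix~\ref{app:case3}) For arbitrary inputs and depth, we treat the degrees $j=1,2,4,\dots$ in turn. If $\dim R_j$ is large, a narrow subnetwork isolates many inputs, and we remove them. On the remaining inputs $\dim R_j$ grows slowly. This forces a monomial basis to consist of few geometric progressions, which can be factored cheaply.

\item \textbf{Step 4:} (Appendix~\ref{app:lower}) For the converse, the outputs form a cone that is locally the graph of a non-polynomial map. A nonzero third derivative of this map yields a spurious minimum.
\end{itemize}

\section{Conclusions and Future Work}

Deep quadratic networks lose their bad valleys at the size suggested by counting parameters: order $\sqrt N$ neurons are necessary and sufficient. Depth is needed to reach this size on all data.

Three questions remain. First, for worst-case inputs and $2\le L<\frac12\log_2N$, there is a gap between the terms $(N/2^L)^{2/3}$ and $N/2^L$. Second, our descent paths are exactly non-increasing from almost every point, and non-increasing up to an arbitrary $\varepsilon$ from the others. We do not know whether $\varepsilon$ can always be zero. Third, our results concern the landscape and give no running time for gradient descent. The features we construct may be badly conditioned, and Theorem~\ref{thm:reg} does not exclude trajectories that diverge.

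\begin{thebibliography}{99}
\bibitem{KLD} A. Kazemipour, B. Larsen and S. Druckmann. Avoiding spurious local minima in deep quadratic networks. arXiv:2001.00098, 2020.
\bibitem{VBB} L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR} 20(133), 2019.
\bibitem{NMH} Q. Nguyen, M. C. Mukkamala and M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. \emph{ICLR}, 2019.
\bibitem{Ng19} Q. Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.
\bibitem{LDS} D. Li, T. Ding and R. Sun. On the benefit of width for neural networks: disappearance of basins. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{Ng21} Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.
\bibitem{SSG} A. Sharifnassab, S. Salehkaleybar and S. J. Golestani. Bounds on over-parameterization for guaranteed existence of descent paths in shallow ReLU networks. \emph{ICLR}, 2020.
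\bibitem{NBM} Q. Nguyen, P. Br\'echet and M. Mondelli. When are solutions connected in deep networks? \emph{NeurIPS}, 2021.
\bibitem{GWZ} R. Ge, R. Wang and H. Zhao. Mildly overparametrized neural nets can memorize training data efficiently. arXiv:1909.11837, 2019.
\bibitem{KTB} J. Kileel, M. Trager and J. Bruna. On the expressive power of deep polynomial neural networks. \emph{NeurIPS}, 2019.
\bibitem{ABKPT} Y. Arjevani, J. Bruna, J. Kileel, E. Polak and M. Trager. Geometry and optimization of shallow polynomial networks. arXiv:2501.06074, 2025.
\bibitem{PS} M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.} 2, 1973.
\bibitem{Lov} S. Lovett. Computing polynomials with few multiplications. \emph{Theory of Computing} 7, 2011.
\bibitem{SJL} M. Soltanolkotabi, A. Javanmard and J. D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. \emph{IEEE Trans. Inf. Theory} 65, 2019.
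\bibitem{DL} S. Du and J. Lee. On the power of over-parametrization in neural networks with quadratic activation. \emph{ICML}, 2018.
\bibitem{Bar} A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.} 13, 1995.
\bibitem{Pat} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23, 1998.
\bibitem{BM} S. Burer and R. D. C. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.} 103, 2005.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Eis} D. Eisenbud. \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.
\end{thebibliography}

\appendix

\section{Notations}

\begin{itemize}
\item Throughout, $p=2^L$ and $q=p/2$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides a fixed power of a logarithm.
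\item The symbols $t_0,t_1,\dots$ denote linear forms on $\R^d$.
\item For a set $\cG$ of forms, $\cG^2$ is the span of the products $gg'$ with $g,g'\in\cG$.
\item A set of forms of degree $2^\ell$ has \emph{cost} at most $w$ if it lies in the span of the entries of $z^\ell$ for some network with $k_1,\dots,k_\ell\le w$. Linear forms have cost zero.
\item For $F\subset X$, we write $h_F(j)=\dim R_j(F)$, and $\R^F$ for the space of all functions on $F$.
\end{itemize}

\section{Basic Algebraic Results}

We use the following standard facts about semialgebraic sets \cite{BCR}. Semialgebraic maps do not increase dimension. A semialgebraic set, its closure and its Zariski closure have the same dimension $m$, and the set has a nonempty relatively open subset that is an analytic $m$-manifold. The common real zeros of polynomials without a common factor have codimension at least two, and the complement of such a set is connected.

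\begin{lemma}[Standard monomials]\label{lem:gin}
Let $F\subset\R^d$ be a nonempty finite set of nonzero, pairwise non-proportional points. For all coordinates $t_0,\dots,t_{d-1}$ in a nonempty Zariski-open set, there is a set $\cO(F)$ of $|F|$ monomials in $t_1,\dots,t_{d-1}$ such that:
\begin{enumerate}
\item for each $j$, the forms $t_0^{j-\deg\mu}\mu$ with $\mu\in\cO(F)$ and $\deg\mu\le j$ are a basis of $R_j(F)$;
\item $\cO(F)$ is closed under taking divisors, and under replacing a factor $t_v$ by $t_{v'}$ with $1\le v'<v$.
\end{enumerate}
\end{lemma}

\begin{proof}
This is the theorem of Galligo and Bayer--Stillman on generic initial ideals; see \cite[Sections 15.7 and 15.9]{Eis}. Let $I$ be the homogeneous ideal of $F$, and use the reverse lexicographic order with $t_{d-1}>\dots>t_0$. The monomials outside the initial ideal form a basis modulo $I$. In generic coordinates and characteristic zero, the initial ideal is closed under replacing a variable by a larger one. A generic $t_0$ is a nonzerodivisor modulo $I$, and hence, for this order, modulo the initial ideal. Let $\cO(F)$ consist of the monomials outside the initial ideal that do not involve $t_0$. Its size is $|F|$ because $R_j(F)=\R^F$ for large $j$.
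\end{proof}

\begin{lemma}[Costs]\label{lem:cost}
The cost of a union of sets of forms of equal degree is at most the sum of their costs. A product of two forms in the span of one layer needs two neurons in the next. A product of $2^\ell$ linear forms, of which $v$ are distinct, has cost at most $3v-2$.
\end{lemma}

\begin{proof}
For unions, run the networks side by side. For products, use $4gg'=(g+g')^2-(g-g')^2$. For the last claim, list the factors so that equal ones are adjacent. In layer $j$, cut the list into consecutive blocks of length $2^j$ and compute the product of each block. There are at most $v$ distinct pure powers, needing one neuron each, and at most $v-1$ other blocks, needing two each.
\end{proof}

\section{Proof of the Single-Layer Theorem}\label{app:head}

Fix any functions $z=(z_1,\dots,z_n)$ on $X$ whose pairwise products span a space $E$ of dimension at most $D$. A head with $k$ neurons computes
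\[
f=\sum_{a=1}^k(u_a^Tz)^2c_a\in E^M,\qquad u_a\in\R^n,\quad c_a\in\R^M.
\]
Neuron $a$ is \emph{idle} if $c_a=0$, and \emph{active} otherwise. Part (b) of the next lemma is the rank reduction of \cite{Bar,Pat}.

\begin{lemma}\label{lem:reduce}
Every head can be moved continuously, keeping $f$ fixed, to a head with (a) at most $2Mn$ active neurons, and, if $M=1$, to a head with (b) at most $3\sqrt D$ active neurons.
\end{lemma}

\begin{proof}
(a) The \emph{level} of neuron $a$ is the largest $j$ with $c_{aj}\ne0$, or $0$ if it is idle. Among the heads reachable with $f$ fixed, choose one minimizing the sum of the levels. Let $\rho_j$ be the dimension of the span of the tensors $u_a\otimes c_a$ over the neurons of level at most $j$. Then $\rho_0=0$ and $\rho_M\le Mn$.

Let $P$ be the set of neurons of level $j$ with $c_{aj}>0$. Suppose $|P|>\rho_j-\rho_{j-1}$. Then for some $b\in P$ there is a relation
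\[
u_b\otimes c_b+\sum_{a\ne b}\alpha_a\,u_a\otimes c_a=0,
\]
in which $\alpha_a\ne0$ only if $a\in P$ or $a$ has level below $j$. Put $g=\sum_{a\ne b}\alpha_a^2c_a$. This vector has $g_j\ge0$ and vanishes beyond coordinate $j$. Move
\[
u_a(s)=u_a-s\alpha_au_b\quad(a\ne b),\qquad c_b(s)=(1-2s)c_b-s^2g,
\]
keeping all other weights fixed. By the relation, $\sum_{a\ne b}u_au_a^T\otimes c_a$ changes by $u_bu_b^T\otimes(2sc_b+s^2g)$. The change in $c_b$ cancels this, so $f$ is constant. The $j$th coordinate of $c_b(s)$ is positive at $s=0$ and nonpositive at $s=1/2$. When it vanishes, the level of $b$ has dropped and no other level has changed. This contradicts minimality.

The same argument applies to the neurons with $c_{aj}<0$. So at most $2(\rho_j-\rho_{j-1})$ neurons have level $j$, and summing over $j$ proves (a).

(b) Suppose that $r$ neurons have $c_a>0$, with $r(r+1)/2>D$. Rescale them continuously so that $c_a=1$, and collect their input weights in $U\in\R^{n\times r}$. There is a symmetric $S\ne0$ such that $z^TUSU^Tz$ vanishes on $X$. Scale it, changing sign if necessary, to have largest eigenvalue $1$. The path $U(I-sS)^{1/2}$, $0\le s\le1$, preserves $f$ and ends at a matrix with dependent columns. Multiplying on the right by a path in $SO(r)$ makes one column zero, and that neuron can then be made idle. Repeating this for both signs leaves fewer than $2\sqrt{2D}<3\sqrt D$ active neurons.
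\end{proof}

\begin{lemma}\label{lem:head}
Suppose that $k\ge3Mn$, or that $M=1$ and $k\ge6\sqrt D$. Then every element of $E^M$ is computed by a head. Any two heads are joined by a path along which $f$ moves monotonically along a line segment.
\end{lemma}

\begin{proof}
Let $(k',k'')=(2Mn,Mn)$ in the first case, and $k'=k''=\lfloor3\sqrt D\rfloor$ in the second. Then $k\ge k'+k''\ge2k''$. Every element of $E^M$ has a representation with $k''$ neurons. In the first case this follows by diagonalizing $M$ quadratic forms, and in the second from Lemma~\ref{lem:reduce}(b).

Two heads with disjoint sets of active neurons are joined as required. Indeed, the input weights of idle neurons can be changed freely, so both heads can be given the same input weights. We then interpolate the output weights linearly.

Any head can be moved, with $f$ fixed, to one with at most $k'$ active neurons. By the previous paragraph, it can then be moved to a representation of the same $f$ on $k''$ of its idle neurons. An active neuron can also be relocated to an idle position, by copying its input weights and transferring its output weights. Since $k\ge2k''$, any two heads can thus be given disjoint active sets.
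\end{proof}

Theorem~\ref{thm:single} is the case $z=x$ of Lemma~\ref{lem:head}. Its last assertions hold because a convex function on a segment is bounded by the larger endpoint value, and is non-increasing towards a minimizer.

\section{Proof of the Main Theorem on Deep Networks}

\subsection{Reduction to Spanning Trunks}

\begin{lemma}\label{lem:span}
Assume \eqref{eq:H}. If there is a spanning trunk with widths $w_\ell\le k_\ell/2$ for $1\le\ell<L$, then the landscape is benign.
\end{lemma}

\begin{proof}
Form the matrix whose columns express the products $z_a^{L-1}z_b^{L-1}$ in a basis of $R_p(X)$. Its entries are homogeneous polynomials in $\theta$, all of the same degree. The set $\Sigma$ of non-spanning trunks is the common zero set of its $D\times D$ minors.

Let $P$ be a common factor of these minors. Restrict to the linear subspace of trunks consisting of two separate subnetworks $\theta'$ and $\theta''$ of widths $w_\ell$, with all other weights zero. By hypothesis, one minor restricts to a nonzero polynomial in $\theta'$ alone, and another to a nonzero polynomial in $\theta''$ alone. So $P$ restricts to a nonzero constant, and $P(0)\ne0$. But $P$ divides a nonzero homogeneous polynomial and is therefore homogeneous. Hence $P$ is constant, and the complement of $\Sigma$ is open, dense and connected.

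For $\theta\notin\Sigma$, Lemma~\ref{lem:head} applies with $E=R_p(X)$. This proves (i) and (iii) of Definition~\ref{def:benign}. For (ii), let $\Omega=\{\cL<c\}$ with $c>\Phi^*$, and let $\Omega'$ be the part of $\Omega$ where $\theta\notin\Sigma$. The projection from $\Omega'$ to the complement of $\Sigma$ is an open map. By Lemma~\ref{lem:head} and convexity, its fibers are nonempty and connected. A partition of $\Omega'$ into two nonempty open sets would therefore project to such a partition of the complement of $\Sigma$. So $\Omega'$ is connected. It is dense in the open set $\Omega$, which is thus connected and hence path connected.
\end{proof}

It now suffices to find a set $\cG$ of forms of degree $q$, of small cost, such that $\cG^2$ restricts onto $R_p(X)$. In Cases 1 and 3 we replace $X$ by $D$ of its points on which restriction from $R_p(X)$ is an isomorphism. Thus we may assume there that
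\begin{equation}\label{eq:wlog}
N=D,\qquad R_p(X)=\R^X .
\end{equation}
In particular the points are nonzero and pairwise non-proportional.

\subsection{Case 1: Logarithmic Depth}\label{app:case1}

Choose $t_0$ with no zero on $X$, and $t_1$ such that $\zeta=t_1/t_0$ is injective on $X$. Let $m=\lceil\frac12\log_2D\rceil$ and $s=2^m$, so that $\sqrt D\le s<2\sqrt D$. Put $\ell_0=L-1-m$ and $e=2^{\ell_0}$. The assumption on $L$ gives $\ell_0>m$, so $e>s$.

By Lemma~\ref{lem:cost}, the first $\ell_0$ layers compute
\[
g_0=t_0^e,\qquad g_1=t_0^{e-1}t_1,\qquad g_2=t_0^{e-s}t_1^s
\]
with width $9$. For $1\le j\le m$, let layer $\ell_0+j$ consist of the forms $(g_0+ig_1)^{2^j}$ and $(g_0+ig_2)^{2^j}$ with $0\le i\le2^j$. These span all binary forms of degree $2^j$ in $(g_0,g_1)$ and in $(g_0,g_2)$. By induction, each is the square of a form in the span of the previous layer. Layer $\ell$ has width at most $2^{\ell-L+3}\sqrt D+9$.

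The span of layer $L-1$ contains $g_0^s\zeta^i$ and $g_0^s\zeta^{si}$ for $0\le i\le s$. Their products include $g_0^{2s}\zeta^i$ for $0\le i<D$. These span $\R^X$ by the Vandermonde determinant. Lemma~\ref{lem:span} finishes the proof. \qed

\subsection{Case 2: Generic Inputs}\label{app:case2}

Put $D=\min\{N,\binom{d+p-1}p\}$. It suffices to find $\cG$ of cost $O(\sqrt D\log^3(2D))$ such that $\cG^2$, as a space of polynomials, has dimension at least $D$. Indeed, $D$ independent forms have a nonsingular evaluation matrix at $D$ generic points. The restriction of $\cG^2$ then has dimension $D$ and equals $R_p(X)$.

The case $D=1$ is trivial. By the construction of Case 1, we may assume $p<8D$. Use only $d'$ of the variables, where $d'$ is minimal subject to $D':=\binom{d'+p-1}p\ge D$. Then $D'\le(p+1)D\le8D^2$. Since $D'\ge2^{\min(d'-1,p)}$, the number $\lambda=\min(d',p)$ is $O(\log 2D)$. Each monomial of degree $q$ in these variables has cost at most $3\lambda$.

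\emph{Two sets with distinct products.} Write $d'=2m+1$ or $d'=2m+2$. Put $s=1$ in the first case and $s=\max\{1,\lfloor\sqrt{q/(2m+2)}\rfloor\}$ in the second. Let $\mathcal A$ and $\mathcal B$ consist of the monomials of degree $q$ of the respective forms
\[
t_{2m+1}^{si}\,\alpha(t_0,\dots,t_m),\qquad t_{2m+1}^{i'}\,\beta(t_m,\dots,t_{2m}),\qquad 0\le i,i'<s.
\]
When $s=1$ the variable $t_{2m+1}$ does not occur. The product of an element of $\mathcal A$ and an element of $\mathcal B$ determines $i$, $i'$ and all exponents except those of $t_m$. The degrees determine these as well. So all such products are distinct.

For $0\le j\le q/(2m+2)$ we have $\binom{m+q-j}m\ge(1-mj/q)\binom{m+q}m$. Hence both sets have at least $b=\frac s2\binom{m+q}m$ elements. In Vandermonde's identity for $\binom{2m+2q}{2q}$ the middle term is the largest, so
\[
\binom{2m+p}p\le(2\min(m,q)+1)\binom{m+q}m^2 .
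\]
The left side equals $D'$ if $d'$ is odd. If $d'$ is even, $D'$ is larger by the factor $1+p/(2m+1)=O(s^2)$. Thus $D\le D'\le C_1\lambda b^2$ for an absolute constant $C_1\ge1$. Choose $a=\lceil\sqrt{D/(C_1\lambda)}\rceil$ elements from each set. They have total cost $O(\lambda\sqrt D)$, and their mixed products span a space $S$ of dimension $a^2\ge D/(C_1\lambda)$.

\emph{Combining linear images.} For every space $S'$ of forms of degree $p$ in $d'$ variables, there is a real linear substitution $g$ with
\begin{equation}\label{eq:gain}
\dim(S'+gS)-\dim S'\ge a^2\,(1-\dim S'/D').
\end{equation}
To see this, complexify. The unitary group acts irreducibly on forms of degree $p$ and preserves an inner product. By Schur's lemma, the orthogonal projection $\Pi_{gS}$ averages to $(a^2/D')I$ over this group. The left side of \eqref{eq:gain} is the rank of $\Pi_{S'^\perp}\Pi_{gS}$, which is at least its trace. The average of this trace is the right side. So some complex $g$ works. A minor that is nonzero at a complex $g$ is nonzero at some real $g$, which proves \eqref{eq:gain}.

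Apply \eqref{eq:gain} repeatedly, starting from $S'=0$. If $D\le D'/2$, each step gains at least $a^2/2$ until dimension $D$ is reached. Otherwise each step multiplies the codimension by at most $1-a^2/(2D)$. In both cases $O(\lambda\log2D)$ steps suffice. Substitutions do not increase cost, so the total cost is $O(\lambda^2\sqrt D\log2D)$. \qed

\subsection{Case 3: Arbitrary Inputs and Arbitrary Depth}\label{app:case3}

Assume \eqref{eq:wlog}. The case $N=1$ is trivial, so let $N\ge2$. Put
\[
\lambda=\lceil\log_2N\rceil+1,\qquad\kappa=\sqrt N+N/p,\qquad K=2\lceil32\kappa\rceil .
\]
We construct $\cG$ of cost $O(\lambda^4\kappa)$. The space $R_p(X)$ is spanned by $N$ powers of linear forms, so cost $N$ always suffices. We may therefore assume $p\ge2\lambda^2$.

Call coordinates \emph{good} if Lemma~\ref{lem:gin} holds for every nonempty $F\subset X$, $t_0$ has no zero on $X$, and $t_1/t_0$ is injective on $X$. Good coordinates are dense. A monomial in $\cO(F)$ has at most $N$ divisors. So it involves at most $\lambda-1$ variables and has degree less than $N$. After multiplication by a power of $t_0$ that makes its degree a power of two, it has cost at most $3\lambda$.

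A \emph{root} is a monomial of $\cO(F)$ not divisible by $t_1$. Every monomial of $\cO(F)$ is uniquely a root times a power of $t_1$. The \emph{scales} are $j=1,2,4,\dots,2^{\lambda-1}$. We call $F$ \emph{thin at scale $j$} if $h_F(j)\le Kj$. This property does not depend on the coordinates and passes to subsets.

\begin{lemma}[Counting roots]\label{lem:roots}
Let $j$ be a scale. If $n_j$ monomials of $\cO(F)$ have degree in $(j/2,j]$, then at most $4\lambda n_j/j$ of them are roots. If $F$ is thin at all scales up to $j$, it has at most $5\lambda^2K$ roots of degree at most $j$.
\end{lemma}

\begin{proof}
Let $a_i$ and $b_i$ count the roots and all monomials of $\cO(F)$ of degree $i\ge1$. Given a root of degree $i$, choose one of its variables and replace some, but not all, of its copies by $t_1$. There are at least $i-\lambda$ choices, and each result lies in $\cO(F)$. A given result arises in at most $\lambda$ ways, since the chosen variable still divides it and determines the root. Hence $(i-\lambda)a_i\le\lambda b_i$. Together with $a_i\le b_i$, this gives $a_i\le2\lambda b_i/i$ and the first claim. Each thin scale therefore contributes at most $4\lambda K$ roots. There are at most $\lambda$ scales, and one root of degree zero.
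\end{proof}

\begin{lemma}[Removing inputs at one scale]\label{lem:peel}
Let $j$ be a scale and let $F\subset X$ be thin at all smaller scales. There are a subset $F'\subset F$, thin at scale $j$, and a set $\cG$ of forms of degree $q$ and cost $O(\lambda^3\kappa)$, such that $\cG^2|_F$ contains every function on $F$ that vanishes on $F'$.
\end{lemma}

\begin{proof}
We may assume that $F$ is not thin at scale $j$. Fix good coordinates and rescale the points so that $t_0=1$ on $X$; this does not affect the claim. The degree of a form can then be raised, without changing its values, by multiplying it by $t_0$.

\emph{A cheap space that detects thinness.} Let $m=6\lambda^2K$. Let $\nu_1,\dots,\nu_m$ be linear combinations of the last-layer neurons of a network of depth $\log_2j$ and width $3\lambda m$. If $j=1$, they are linear forms. Put $\nu_0=t_0^j$ and
\[
\beta_i=t_0^{j-i}t_1^i,\qquad V=\operatorname{span}\{\nu_a\beta_i:\ 0\le a\le m,\ 0\le i\le j\}.
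\]
We claim that the weights can be chosen so that, for all $G\subset F$,
\begin{equation}\label{eq:detect}
h_G(j)>Kj\quad\Longrightarrow\quad\dim V|_G\ge Kj/2 .
\end{equation}
For each $G$ the conclusion is a Zariski-open condition on the weights, so it suffices to satisfy it for one $G$ at a time. Let $h_G(j)>Kj$. Since $h_G(\lfloor j/2\rfloor)\le Kj/2$, the number $n_j$ for $G$ exceeds $Kj/2$. By Lemma~\ref{lem:roots}, the number of roots of $\cO(G)$ of degree at most $j$ is at most
\[
5\lambda^2K+4\lambda n_j/j\le12\lambda^2n_j/j .
\]
The $m$ most frequent roots of these $n_j$ monomials therefore account for at least
\[
\min\{n_j,\ mj/(12\lambda^2)\}=Kj/2
\]
of them. Take these roots, raised to degree $j$, as the $\nu_a$. Then $V|_G$ contains $Kj/2$ independent monomials. This proves \eqref{eq:detect}.

\emph{Removing independent sets.} Regard each point as an evaluation functional on $V$. These functionals are nonzero and pairwise non-proportional, since $V|_X$ contains $1$ and $t_1$. Remove from $F$ linearly independent sets $B_1,\dots,B_s$, each of size $Kj/2$, until the remainder has rank below $Kj/2$. Then
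\begin{equation}\label{eq:s}
1\le s\le2N/(Kj).
\end{equation}
Let $F'$ consist of the points of $F$ in the linear span of the remainder. By \eqref{eq:detect}, $F'$ is thin at scale $j$. Let $H_0$ be a generic element of $V$ among those that vanish on the remainder. Its zero set in $F$ is exactly $F'$.

For each $b$, choose $\delta_x\in V$, $x\in B_b$, whose restriction to $B_b$ is the indicator of $x$. For $g\in V$ consider
\[
H_b=g^2-t_0^{2j}g',\qquad g'=\sum_{x\in B_b}g(x)^2\delta_x\in V .
\]
This form vanishes on $B_b$. Suppose that it vanishes at $x'\in F$ for every $g$. Then
\[
g(x')^2=\sum_{x\in B_b}\delta_x(x')\,g(x)^2
\]
as quadratic forms in $g$. The left side has rank one. The rank of the right side is its number of nonzero coefficients, since $B_b$ is independent. So $x'$ is proportional, and hence equal, to a point of $B_b$. For generic $g$, the zero set of $H_b$ in $F$ is therefore exactly $B_b$.

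Put $P_b=H_0H_1\cdots H_{b-1}$ for $1\le b\le s$. Its zero set in $F$ is $F'\cup B_1\cup\dots\cup B_{b-1}$, and the functions in $P_bV$ take arbitrary values on $B_b\setminus F'$. The sets $B_b$ cover $F\setminus F'$. By downward induction on $b$, the sum of the spaces $P_bV$ contains every function on $F$ vanishing on $F'$. So we may let $\cG$ consist of the forms $\nu_a$ and $P_b\beta_i$, raised to degree $q$.

\emph{Cost.} The first $\log_2j$ layers compute the $\nu_a$ and $\beta_i$ with width $O(\lambda m+j)$. Every element of $V$ is a sum of $j+1$ products of some $\beta_i$ with a linear combination of the $\nu_a$. So one more layer computes $H_0$ and all the forms $g,g'$ with $O(sj)$ neurons, and another computes the $H_b$. The next $\lceil\log_2s\rceil$ layers compute the $P_b$ with $O(s)$ neurons each, by the usual parallel prefix method: after $i$ steps we hold, for each $b$, the product of the last $\min(2^i,b)$ factors of $P_b$. One more layer computes the $s(j+1)$ forms $P_b\beta_i$. The degree reached is at most $16js$. By \eqref{eq:s},
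\[
16js\le32N/K\le q,
\]
so there are enough layers. A form that is needed later is carried to the next layer by multiplying it by the current power of $t_0$. The width is $O(\lambda m+sj)=O(\lambda^3\kappa)$, because $sj\le2N/K\le\sqrt N$.
\end{proof}

\begin{lemma}[Thin sets]\label{lem:thin}
If $F\subset X$ is thin at all scales, there is a set $\cG$ of forms of degree $q$ and cost $O(\lambda^4\kappa)$ with $\cG^2|_F=R_p(F)$.
\end{lemma}

\begin{proof}
Assume $F$ is nonempty and fix good coordinates. Let $e=\lfloor p/(2\lambda)\rfloor$, so that $e\ge\lambda$ and $e\ge p/(4\lambda)$. If $t_v^e\in\cO(F)$, then $v<\lambda$. Otherwise Lemma~\ref{lem:gin} would give $t_1\cdots t_\lambda\in\cO(F)$, which has too many variables.

Each basis monomial $t_0^{p-\deg\mu}\mu$ of $R_p(F)$ involves at most $\lambda$ variables, so one of its exponents is at least $e$. Hence
\[
R_p(F)=\sum_{0\le v<\min(\lambda,d)}t_v^e\,R_{p-e}(F).
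\]
This equality survives small perturbations of the linear forms $t_v$. We may thus assume that each of them is the zeroth coordinate of some good system. It suffices to show that, in any good coordinates, $t_0^eR_{p-e}(F)$ lies in $\cG^2|_F$ for a set $\cG$ of cost $O(\lambda^3\kappa)$. For this we write every $\mu\in\cO(F)$ of degree at most $p-e$ as a product of two monomials of degree at most $q$, using $O(\lambda^2\kappa)$ distinct factors in all. The factors lie in $\cO(F)$. Raised to degree $q$ with $t_0$, each costs at most $3\lambda$.

Let $\rho=\min\{e,\lceil\sqrt N\rceil\}$. Write $\mu=\omega t_1^i$, where $0\le i<\rho$ and the exponent of $t_1$ in $\omega$ is divisible by $\rho$. For each root, the exponents of $t_1$ that occur form an interval starting at zero. By Lemma~\ref{lem:roots}, the number of possible $\omega$ is at most
\[
5\lambda^2K+N/\rho=O(\lambda^2\kappa).
\]

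Call a monomial \emph{coarse} if all its exponents are divisible by $e$. For each $\omega$, choose a coarse divisor $\tau$ of least degree subject to $\deg(\omega/\tau)\le q$. One exists, since rounding all exponents down leaves a quotient of degree at most $\lambda e\le q$. We factor
\[
\mu=(\omega/\tau)\cdot(\tau t_1^i).
\]
If $\tau=1$, the second factor has degree below $e\le q$. Otherwise minimality gives $\deg(\omega/\tau)>q-e$, so the second factor has degree below $(p-e)-(q-e)=q$.

There is one first factor for each $\omega$. To count second factors, note that at most $1+\lambda p/e=O(\lambda^2)$ coarse monomials of $\cO(F)$ of degree at most $p$ involve at most one variable. Every other coarse monomial of $\cO(F)$ has at least $e^2$ divisors from which it is recovered by rounding exponents up. So there are at most $N/e^2$ of those. The number of second factors is at most
\[
\rho\,\big(O(\lambda^2)+N/e^2\big)=O(\lambda^2\sqrt N+N/e)=O(\lambda^2\kappa).\qedhere
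\]
\end{proof}

To finish Case 3, apply Lemma~\ref{lem:peel} at each scale in increasing order. This gives $X=F_0\supset F_1\supset\dots\supset F_\lambda$, with $F_\lambda$ thin at all scales. Apply Lemma~\ref{lem:thin} to $F_\lambda$, and let $\cG$ be the union of all the sets obtained. Its cost is $O(\lambda^4\kappa)$.

Let $r\in\R^X$ be orthogonal to $\cG^2|_X$. If $r$ is supported on $F_{i-1}$, it is orthogonal to all functions on $F_{i-1}$ that vanish on $F_i$, so it is supported on $F_i$. Hence $r$ is supported on $F_\lambda$ and orthogonal to $R_p(F_\lambda)=\R^{F_\lambda}$. Thus $r=0$ and $\cG^2|_X=\R^X$. Lemma~\ref{lem:span} completes the proof of Theorem~\ref{thm:deep}. \qed

\section{Proof of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Multiplying an input by $w^{1/(2p)}$ and its label by $w^{1/2}$ multiplies its squared error by $w$. So it suffices to find a bad valley for a squared loss with positive weights.

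\emph{A nonzero third derivative.} Let $\mathcal K\subset\R^X$ be the closure of the set of outputs. It is a semialgebraic cone of dimension $m<D$. It spans $R_p(X)$, since it contains all $p$th powers of linear forms. Its Zariski closure is irreducible, since the outputs are the image of a polynomial map.

Some relatively open part of $\mathcal K$ is the graph of an analytic map $\phi$ over an open box in $m$ of the coordinates, which we call $\xi=(\xi_1,\xi')$. Since $\mathcal K$ is a cone, $\phi$ satisfies Euler's relation $\sum_i\xi_i\partial_i\phi=\phi$. If $\phi$ were polynomial, it would therefore be linear. The Zariski closure of $\mathcal K$ would then be a linear space of dimension $m$, which cannot span $R_p(X)$. A function on a box whose pure third derivatives all vanish is a polynomial. So, after reordering coordinates, some component $\psi$ of $\phi$ has $\partial_1^3\psi\not\equiv0$. Choose $\bar\xi$ where $\partial_1^2\psi$ and $\partial_1^3\psi$ are both nonzero, and let $\varsigma$ be the sign of $\partial_1^2\psi(\bar\xi)$.

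\emph{A spurious minimum on the graph.} Consider
\[
G(\xi)=w(\xi_1-y_1)^2+w'\|\xi'-\bar\xi'\|^2-\varsigma\psi(\xi),\qquad 2w=|\partial_1^2\psi(\bar\xi)|+\eta,
\]
with $y_1$ chosen so that $\partial_1G(\bar\xi)=0$. Then
\[
G(\bar\xi+se_1)-G(\bar\xi)=\eta s^2/2+as^3+O(s^4),
\]
where $a\ne0$ and only the first term depends on $\eta$. For small $\eta>0$, there is a point $\xi^\circ$ on this line with $G(\xi^\circ)<G(\bar\xi)$. There is also a closed interval $I$ around $\bar\xi_1$ such that $\bar\xi$ is the unique minimizer of $G$ on $I\times\{\bar\xi'\}$.

Choose a closed ball $B'$ around $\bar\xi'$ so small that, already for $w'=0$, we have $G>G(\xi^\circ)$ on $B=I\times B'$ and $G>G(\bar\xi)$ on $\partial I\times B'$. For large $w'$ we then have
\begin{equation}\label{eq:barrier}
\min_{\partial B}G>G(\bar\xi),\qquad\min_BG>G(\xi^\circ).
\end{equation}

Give the coordinates $\xi$ the weights and labels that appear in $G$. Give the coordinate $\psi$ weight $\varepsilon$ and label $\varsigma/(2\varepsilon)$, and give all other coordinates weight $\varepsilon$ and label $0$. On the graph, the weighted squared loss minus $1/(4\varepsilon)$ tends to $G$ uniformly on compact sets as $\varepsilon\to0$. So for small $\varepsilon$ the loss also satisfies \eqref{eq:barrier}.

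Choose $c$ between its value at $\bar\xi$ and its minimum over $\partial B$. Consider the networks with $\cL<c$ whose output lies on the graph over $B$. This set is nonempty, since outputs are dense in $\mathcal K$. It is open and closed in $\{\cL<c\}$, since no such output lies over $\partial B$. By \eqref{eq:barrier}, the infimum of the loss on it exceeds the loss at $\xi^\circ$, which is at least $\inf\cL$. Each of its components is a bad valley.

\emph{Statement 1.} The network has at most $T^2+dT$ weights, and this bounds the dimension of its set of outputs.

\emph{Statement 2.} Let $m=\binom{n+2}3$, and choose $v_1,\dots,v_m\in\R^n$ such that a cubic form is determined by its values at these points. Take
\[
X=\{(1,iv_j):\ 0\le i\le p,\ 1\le j\le m\}\subset\R^{n+1},\qquad |X|\le mp+1 .
\]
For a form $g$ on $\R^{n+1}$, let $g_{[i]}$ be the part of degree $i$ of $v\mapsto g(1,v)$. By interpolation on each line, $f|_X\mapsto f_{[3]}$ is a well-defined linear map from $R_p(X)$ to the $m$-dimensional space of cubic forms. It is onto because $p\ge4$.

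A neuron $z=u^2$ satisfies
\[
z_{[2]}=u_{[1]}^2+2u_{[0]}u_{[2]},\qquad z_{[3]}=2u_{[1]}u_{[2]}+2u_{[0]}u_{[3]}.
\]
Let $l_1,\dots,l_T$ be the linear parts $u_{[1]}$ of all the neurons. By induction on the layers, every quadratic part lies in the span of the $l_a^2$, and every cubic part has the form $\sum_al_a^2l_a'$ with $l_a'$ linear. Such cubics form a set of dimension at most $2Tn$. If $T\le n^2/12$, this is less than $m$, so the outputs have dimension less than $D$. Take the largest $n$ with $mp+1\le N$. For small enough $c_0$, the hypothesis $T<c_0(N/p)^{2/3}$ ensures that such an $n$ exists and that $T\le n^2/12$.
\end{proof}

\section{Proof of the Theorem on the Modified Landscape}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
By \eqref{eq:paired}, $f_m=\langle U_mz,V_mz\rangle$. So $f|_X=A(\vartheta)U$ for a linear map $A(\vartheta)$ with polynomial entries. Let $\Sigma'$ be the set of $\vartheta$ for which the image of $A(\vartheta)$ is smaller than $R_p(X)^M$. It is algebraic. It is a proper subset, as a spanning trunk with $V_m=I$ shows. Define the semialgebraic map
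\[
\Gamma(\vartheta)=(\nabla_\vartheta\cL)\big(\vartheta,A(\vartheta)^+y\big),
\]
where $A^+$ is the pseudoinverse.

Let $(\vartheta,U)$ be a critical point of $\mathcal F$ with positive semidefinite Hessian. Criticality in $U$ gives $U=A(\vartheta)^+y+Z$ with $Z\in\ker A(\vartheta)$. The function $s\mapsto\mathcal F(\vartheta,U+sZ)$ is constant. Since the Hessian is semidefinite, $(0,Z)$ lies in its kernel. Hence $s\mapsto\nabla_\vartheta\cL(\vartheta,U+sZ)$ has zero derivative at $s=0$. This function is affine in $s$, because the residual does not depend on $s$. So it is constant and equal to $\Gamma(\vartheta)$. Criticality in $\vartheta$ now reads
\[
\vartheta^0=\vartheta+\Gamma(\vartheta)/(2\gamma).
\]
The image of $\Sigma'$ under the right side has lower dimension than the ambient space, and so has measure zero. For $\vartheta^0$ outside this image we obtain $\vartheta\notin\Sigma'$. Criticality in $U$ then gives $\cL=\Phi^*$. So $\cL$ is at a global minimum, its gradient vanishes, and $\vartheta=\vartheta^0$.
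\end{proof}

\section{A Result on Other Activation Functions}

Taylor expansion was proposed in \cite{KLD} as a route to other nonlinearities. It works as long as the last hidden layer remains quadratic.

\begin{corollary}
Let $\sigma:\R\to\R$ be real analytic and not affine. Replace the layers $\ell<L$ of \eqref{eq:net} by $z^\ell=\sigma(W_\ell z^{\ell-1}+b_\ell)$. Suppose that $L\ge\log_2N+3$, that $k_\ell\ge2^{\ell-L+5}\sqrt N+27$ for $1\le\ell<L$, and that \eqref{eq:H} holds with $D=N$. Then, for any $N$ distinct inputs, the network fits arbitrary labels, and no convex loss has a bad valley.
\end{corollary}

\begin{proof}
The points $(1,x)$, $x\in X$, are pairwise non-proportional. Appendix~\ref{app:case1} gives a quadratic trunk on these points, with widths at most $k_\ell/3$, whose products span $\R^X$. Choose $b$ with $\sigma''(b)\ne0$. Replace each square $u^2$ by the following combination of three neurons:
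\[
\frac{\sigma(b+\varepsilon u)+\sigma(b-\varepsilon u)-2\sigma(b)}{\varepsilon^2\sigma''(b)} .
\]
It tends to $u^2$ locally uniformly as $\varepsilon\to0$. For small $\varepsilon$, the products of the new trunk's outputs therefore span $\R^X$. Some $N\times N$ minor is thus a nonzero analytic function of the trunk weights, and almost every trunk has this spanning property.

Each component of a strict sublevel set is open, so it contains a point with such a trunk. By Lemma~\ref{lem:head} and convexity, the head can be moved within that component to any output of smaller loss. Hence the infimum of the loss on the component is the global infimum.
\end{proof}

\end{document}
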